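# Variational discretization and piecewise constant controls under gradient constraints – a sharp gap in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare variational discretization with piecewise constant controls for a planar Poisson control problem with $L^r$ cost, $r\ge2$, and a pointwise bound on the gradient of the state. Both methods use continuous piecewise linear states. Errors are measured in the natural distance of the cost functional, up to an additive $O(h)$. We construct one problem on a square, with Lipschitz optimal control, and small perturbations of the uniform mesh on which the two methods have the exact orders $2/3$ and $1$, respectively. On other perturbations the orders are $1$ and $4/5$. Both gaps are extremal. On convex polygons with quasi-uniform meshes, and under a regularity and nondegeneracy assumption which the example satisfies, first order convergence of one method implies at least the stated order for the other.

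**Mathematics Subject Classification (2020):** 49M25, 49K20, 65N15, 65N30

**Keywords:** Elliptic optimal control, gradient constraints, variational discretization, lower error bounds

## 1 Introduction

Variational discretization [9] leaves the control space intact, and one expects it to be at least as accurate as a method that restricts the controls. For quadratic problems without state constraints, the quasi-best approximation results of [6] support this expectation.

For gradient constraints, optimality conditions are due to Casas and Fernández [2], and a mixed method was analysed in [3]. Günther and Hinze [8] compared variational discretization with piecewise constant controls. For both they proved the orders $\frac1r(1-\frac dr)$ for the control and $\frac12(1-\frac dr)$ for the state, and they observed errors of similar size. They suggested that piecewise constants may be preferable because the optimal control can jump. Further upper bounds are given by Ortner and Wollner [10] and by Deckelnick and Hinze [4]. Such bounds do not tell whether the two methods converge at the same order for a given problem, and we know of no earlier answer to this question.

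We show that they need not, and we determine how much can be gained by changing the method. Let $E_{\rm v}$ and $E_{\rm c}$ be the errors, defined in (2.2), of the variational and the piecewise constant solution. Under assumption (R) below, Theorem 2.4 gives
$$E_{\rm c}=O(h)\ \Rightarrow\ E_{\rm v}=O(h^{2/3}),\qquad E_{\rm v}=O(h)\ \Rightarrow\ E_{\rm c}=O(h^{4/5}).$$
Theorem 3.4 shows that neither exponent can be improved. For fixed data and each $\sigma\in[\frac23,\frac45]$ we construct meshes with
$$E_{\rm v}\asymp h^{5\sigma/2-1},\qquad E_{\rm c}\asymp h^{2-3\sigma/2}.$$
The optimal control of the example is Lipschitz, so neither jumps nor a lack of approximation power cause the gap. The cause is a piecewise linear function whose mean vanishes on every triangle, similar to the checkerboard pressures of unstable Stokes elements. The meshes are tailored to the example, and we make no claim about the worst-case order over all data.

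Let $\Omega\subset\mathbb R^2$ be a convex polygon. We write $\|\cdot\|$ for the $L^2$-norm, $a(v,z)=\int_\Omega\nabla v\cdot\nabla z$, and $\mathcal G=(-\Delta)^{-1}$ with zero boundary values. Given $r\ge2$, $\alpha>0$, $\nu\ge0$ and $y_0\in L^2(\Omega)$, the problem
$$\min_{u\in L^r(\Omega)}\ \frac12\|y-y_0\|^2+\frac\alpha r\|u\|_{L^r}^r+\frac\nu2\|u\|^2,\qquad y=\mathcal Gu,\quad|\nabla y|\le1\ \text{a.e.},\tag{1.1}$$
has a unique solution $(u,y)$. The main cost functional of [8] has $\nu=0$, and its Tychonov variant has $\nu=\alpha$. Put
$$\phi(t)=\alpha|t|^{r-2}t+\nu t,\qquad D(t,c)=(\phi(t)-\phi(c))(t-c),\qquad F(t)=\int_0^t\sqrt{\phi'}.$$
We use the standard quasi-norm relations [1, 5]
$$D(t,c)\asymp|F(t)-F(c)|^2\asymp\big(\nu+\alpha(|c|+|t-c|)^{r-2}\big)|t-c|^2,\tag{1.2}$$
$$|\phi(t_1)-\phi(c)|\,|t_2-c|\le\delta D(t_1,c)+C_\delta D(t_2,c)\qquad(\delta>0).\tag{1.3}$$
Inequality (1.3) also holds with $\delta$ and $C_\delta$ exchanged. Our assumption reads as follows.

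**(R)** We have $u\in L^\infty(\Omega)$ and $F(u)\in H_0^1(\Omega)$. If $r>2$ and $\nu=0$, then in addition $|u|\ge c>0$ in a neighbourhood of $\{x\in\bar\Omega:|\nabla y(x)|=1\}$.

Under (R), $p:=-\phi(u)$ belongs to $H^1_0(\Omega)$. Throughout, $h$ is sufficiently small and constants do not depend on $h$.

## 2 Finite element discretization

In this section we assume (R). Let $\mathcal T_h$ be shape regular, quasi-uniform triangulations of $\Omega$. Let $X_{h0}\subset H_0^1(\Omega)$ be the space of linear finite elements, with nodal basis $(\lambda_\xi)$, interpolation operator $I_h$ and discrete solution operator $\mathcal G_h$. Let $Q_h$ be the $L^2$-projection onto the piecewise constants $U_h$. By [7, 11] there is $s_0>2$, with $s_0=\infty$ for a square, such that
$$\|\mathcal Gf\|_{W^{2,s}}+h^{-1}\|\mathcal Gf-\mathcal G_hf\|_{W^{1,s}}\le C_s\|f\|_{L^s}\qquad(2\le s<s_0).\tag{2.1}$$

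A pair $(\tilde u,\tilde y)$ is called *feasible* if $\tilde y=\mathcal G_h\tilde u$ and $|\nabla\tilde y|\le1$. Let $(u_h^{\rm v},y_h^{\rm v})$ minimize the cost among all feasible pairs, and let $(u_h^{\rm c},y_h^{\rm c})$ minimize it among those with control in $U_h$. For $*\in\{{\rm v},{\rm c}\}$ define
$$E_*^2:=\int_\Omega D(u,u_h^*)+\|y-y_h^*\|^2+h^2.\tag{2.2}$$
Apart from $h^2$, this is the quantity estimated in the proofs of [8]. It dominates $c\|u-u_h^*\|_{L^r}^r$, and $E_*\asymp\|u-u_h^*\|+h$ if $r=2$.

By (2.1) and an inverse estimate, $(1-\delta)Q_hu$ is a feasible control for fixed $\delta\in(0,1)$ and small $h$. Lower semicontinuity and uniform convexity then give $u_h^*\to u$ in $L^r$. Thus $E_*\to0$, and for $r>2$ also $\nabla y_h^*\to\nabla y$ uniformly.

**Piecewise constant controls.** Up to Theorem 2.4 we omit the index ${\rm c}$. Since $0$ is a Slater point, there are $p_h\in X_{h0}$ and $\mu_T\ge0$, with $\mu_T=0$ unless $|\nabla y_h|=1$ on $T$, such that
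$$a(v,p_h)=\int_\Omega(y_h-y_0)v+\sum_T\mu_T(\nabla y_h\cdot\nabla v)|_T\quad\forall v\in X_{h0},\qquad\phi(u_h)=-Q_hp_h.\tag{2.3}$$
The choice $v=y_h$ gives $\sum_T\mu_T\le\frac14\|y_0\|^2$. We write $\mu(S)=\sum_{T\subset\bar S}\mu_T$ and define $A\in U_h$ by
$$A_T:=\max_Tp_h-\min_Tp_h.$$
For every feasible pair, (2.3) with $v=\tilde y-y_h$ yields
$$\int_\Omega(y_h-y_0)(\tilde y-y_h)+\int_\Omega\phi(u_h)(\tilde u-u_h)\ge-\mathcal R(\tilde u),\qquad\mathcal R(\tilde u):=\Big|\int_\Omega(p_h-Q_hp_h)\tilde u\Big|.\tag{2.4}$$
Here $\mathcal R(\tilde u)\le\int_\Omega A|\tilde u-c|$ for all $c\in U_h$. The variational solution satisfies (2.4) with $\mathcal R=0$. Comparing the methods therefore amounts to estimating $A$.

Fix points $x_T\in T$, and let $\omega_T$ be the union of the triangles that meet the open disc $B(x_T,Kh)$.

**Lemma 2.1.** *If $K$ is fixed sufficiently large, then for all $T$ and $c\in\mathbb R$*
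$$A_T\le C\Big(\max_{\omega_T}|Q_hp_h-c|+h^{-1}\mu(\omega_T)+h\|y_h-y_0\|_{L^2(\omega_T)}\Big).$$

*Proof.* If $T$ and $T'$ share an edge, the values of $p_h$ at the two opposite vertices differ by three times the jump of $Q_hp_h$. Hence
$$|A_T-A_{T'}|\le3\big|Q_hp_h|_T-Q_hp_h|_{T'}\big|.\tag{2.5}$$
Let $M=\max_{\omega_T}|Q_hp_h-c|$. Since $\omega_T$ is connected through edges, $|A_{T'}-A_T|\le C_KM$ for $T'\subset\omega_T$. We may assume $A_T>4(C_K+1)M$. Then $A_T/2\le A_{T'}\le2A_T$ and $|p_h-c|\le2A_T$ on $\omega_T$.

The set $\Omega\cap B(x_T,Kh)$ contains a disc of radius $c_0Kh$, where $c_0$ depends only on $\Omega$. Take a cutoff $0\le\eta\le1$ supported in this disc, equal to $1$ on the concentric disc of half the radius, with $|\nabla\eta|\le C/(Kh)$. For $v=I_h(\eta(p_h-c))$ we have $\nabla v=\eta(x_{T'})\nabla p_h+O(A_T/(Kh))$ on $T'$. Thus
$$a(v,p_h)\ge(c_1K^2-C_1K)A_T^2\ge A_T^2$$
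for large $K$. On the other hand, (2.3) gives $a(v,p_h)\le C_KA_T\big(h\|y_h-y_0\|_{L^2(\omega_T)}+h^{-1}\mu(\omega_T)\big)$. ∎

Let $\bar p\in X_{h0}$ be the Ritz projection of $p$, so that $\|\nabla\bar p\|\le C$ and $\|p-\bar p\|\le Ch$. Define $\pi\in U_h$ by
$$\pi_T:=\|Q_hp_h-\bar p\|_{L^\infty(\omega_T)}+h\|\nabla\bar p\|_{L^\infty(\omega_T)}+h\|y_h-y_0\|_{L^2(\omega_T)}.$$
Lemma 2.1 and (2.5) give, for $T'$ sharing an edge with $T$,
$$A_T+\|p_h-\bar p\|_{L^\infty(T)}\le C\big(h^{-1}\mu(\omega_T)+\pi_T\big),\qquad|A_T-A_{T'}|\le C\pi_T.\tag{2.6}$$

For $M\ge1$ split $q:=\phi(u)-\phi(u_h)=q_1+q_2$, where $q_1$ is the restriction of $q$ to $\{|u-u_h|\le M\}$. With $r'=r/(r-1)$, (1.2) implies
$$\|q_1\|\le C_ME,\qquad\|q_2\|_{L^1}\le E^2/M,\qquad\|q_2\|_{L^{r'}}^{r'}\le CE^2.\tag{2.7}$$
Since $q=Q_hp_h-p$, the first term of $\pi_T$ is at most $Ch^{-2}\int_{\omega_T}(|q|+|p-\bar p|)$. Hence $\pi\le\pi_1+\pi_2$ with nonnegative $\pi_1,\pi_2$, where
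$$\|\pi_1\|\le C_ME,\qquad\|\pi_2\|_{L^1}\le CE^2/M,\qquad\|\pi\|_{L^{r'}}\le CE.\tag{2.8}$$

The next lemma says that, on average, the multiplier is no more concentrated than length measure on a curve. Like the classical truncation method for equations with measure data, its proof tests with functions of the solution. For $w>0$ choose a maximal $w$-separated set $\{x_l\}\subset\Omega$, and put $S_l=\Omega\cap B(x_l,w)$ and $S_l'=\Omega\cap B(x_l,2w)$.

**Lemma 2.2.** *There is $K_1\ge K+3$ such that*
$$\sum_l\mu(S_l')^2\le Cw(1+E/w)^4\qquad\text{for }K_1h\le w\le1.$$

*Proof.* For integers $|k|\le1+\operatorname{diam}(\Omega)/w$ let
$$b_k=e^{-|y_h/w-k|},\qquad v_k=I_h\int_0^{y_h}e^{-|t/w-k|}\,dt\in X_{h0},\qquad m_k=\sum_T\mu_Tb_k(x_T).$$
Then $|v_k|\le2w$ and $\sum_kb_k\le C$. As $|\nabla y_h|\le1$, the function $b_k$ varies by a bounded factor over distances $O(w)$. Taylor expansion gives, for any $x\in T$,
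$$\nabla v_k=b_k(x)\big(\nabla y_h+O(hw^{-1}|\nabla y_h|^2)\big)\quad\text{on }T.$$
For large $K_1$, the state equation and (2.3) therefore imply
$$\int_\Omega b_k|\nabla y_h|^2\le2a(y_h,v_k)=2\int_\Omega u_hv_k\le Cw,\qquad m_k\le2a(v_k,p_h)+Cw.\tag{2.9}$$
The same expansion at an interior vertex $x=\xi$ gives
$$|a(v_k,\lambda_\xi)|\le C\int_{\operatorname{supp}\lambda_\xi}b_k\big(|u_h|+w^{-1}|\nabla y_h|^2\big).$$

Write $a(v_k,p_h)=a(v_k,\bar p)+a(v_k,p_h-\bar p)$. Expand $p_h-\bar p$ in the nodal basis and apply (2.6), splitting $\pi$ with $M=1$. The Cauchy–Schwarz inequality and (2.9) give
$$\begin{aligned}m_k\le{}&Cw+Cw^{1/2}\Big(\int_\Omega b_k\big(|\nabla\bar p|+\pi_1/w\big)^2\Big)^{1/2}+C\int_\Omega b_k\big(|u_h|\pi+\pi_2/w\big)\\&+C\big(h\|u_h\|_{L^\infty}+h/w\big)m_k.\end{aligned}$$
The last term can be absorbed for large $K_1$, because $h\|u_h\|_{L^\infty}\le Ch+C\|u_h-Q_hu\|\to0$. By (2.8),
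$$\sum_km_k^2\le C\big(w+E^2/w+(E+E^2/w)^2\big)\le Cw(1+E/w)^4.$$
Finally, let $k(l)$ be an integer nearest to $y_h(x_l)/w$. The sets $S_l'$ have bounded overlap, so $\sum_{k(l)=k}\mu(S_l')\le Cm_k$. The assertion follows. ∎

**Lemma 2.3.** *We have $\|A\|_{L^1}\le CE$. For every $\delta>0$ and $h\le h_0(\delta)$,*
$$\|A\|\le\delta E^2/h+C_\delta(hE)^{1/3}.$$

*Proof.* The first bound follows from (2.6), (2.8) and $\sum_T\mu_T\le C$.

The sets $S_l$ are convex and have bounded eccentricity. The Sobolev inequality in $BV(S_l)$ and (2.6) give
$$\|A\|_{L^2(S_l)}\le C|A|_{BV(S_l)}+Cw^{-1}\|A\|_{L^1(S_l)}\le Ch^{-1}\|\pi\|_{L^1(S_l')}+Chw^{-1}\mu(S_l').$$
We square, sum over $l$, and use (2.8) and Lemma 2.2 to obtain
$$\|A\|\le C_M\frac whE+C\frac{E^2}{Mh}+Chw^{-1/2}(1+E/w)^2.$$
Choose $w=\delta'\max\{E,(h^2/E)^{2/3}\}$, which is admissible since $\delta'h^{4/5}\le w\to0$. It remains to take $M$ large and then $\delta'$ small. ∎

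**Theorem 2.4.** *Let $\Omega$ be a convex polygon and let (R) hold. On every shape regular, quasi-uniform family of triangulations, $E_{\rm c}=O(h)$ implies $E_{\rm v}=O(h^{2/3})$, and $E_{\rm v}=O(h)$ implies $E_{\rm c}=O(h^{4/5})$.*

*Proof.* Choose $c_T$ so that $F(c_T)$ is the mean of $F(u)$ on $\omega_T$. By (1.2) and Poincaré's inequality,
$$\sum_T\int_{\omega_T}D(u_h^*,c_T)\le CE_*^2.$$
Adding the two versions of (2.4) gives
$$\mathcal D:=\int_\Omega D(u_h^{\rm v},u_h^{\rm c})+\|y_h^{\rm v}-y_h^{\rm c}\|^2\le\sum_TA_T\int_T|u_h^{\rm v}-c_T|.$$

If $\mu(\omega_T)>0$, then $|t-c_T|^2\le CD(t,c_T)$ for all $t$. This is clear if $r=2$ or $\nu>0$. Otherwise the uniform convergence of $\nabla y_h^{\rm c}$ places $\omega_T$ in the neighbourhood from (R). The $H^1$-function $F(u)$ then has one sign on $\omega_T$, so $|c_T|\ge c$. These triangles thus contribute at most $C\|A\|E_{\rm v}$.

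By Lemma 2.1 with $c=-\phi(c_T)$ and (1.3), the other triangles contribute at most
$$Ch^2+\min\{\delta E_{\rm c}^2+C_\delta E_{\rm v}^2,\ \delta E_{\rm v}^2+C_\delta E_{\rm c}^2\}.$$
From (1.2) we have $E_{\rm c}^2\le C(E_{\rm v}^2+\mathcal D)$ and $E_{\rm v}^2\le C(E_{\rm c}^2+\mathcal D)$. Consequently
$$E_{\rm v}\le C(E_{\rm c}+\|A\|),\qquad E_{\rm c}^2\le C(E_{\rm v}^2+E_{\rm v}\|A\|).$$
If $E_{\rm c}=O(h)$, Lemma 2.3 gives $\|A\|\le Ch^{2/3}$. If $E_{\rm v}=O(h)$, the same lemma with small $\delta$ gives $E_{\rm c}^2\le Ch^2+Ch(hE_{\rm c})^{1/3}$, and hence $E_{\rm c}\le Ch^{4/5}$. ∎

**Remark 2.5.** Suppose that every triangle lies within distance $O(h)$ of two adjacent interior vertices of odd valence. Then $E_{\rm v}\asymp E_{\rm c}$.

Indeed, enlarge $K$ so that $\omega_T$ contains the stars of both vertices. Consider a continuous piecewise linear function with zero element means on $\omega_T$. If it has the value $t$ at one of the two vertices, it has the value $-t/2$ at all neighbours of that vertex. So it vanishes on both stars, and then on $\omega_T$. As there are finitely many combinatorial types of patches, $A_T\le C\max_{\omega_T}|Q_hp_h-c|$. All triangles in the last proof can therefore be treated by (1.3).

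## 3 An example with different orders of convergence

**The data.** The multiplier will be a line measure on $\Gamma=[-2,2]\times\{0\}$, and $\nabla y$ will be tangential to $\Gamma$.

**Lemma 3.1.** *There are a compactly supported $y\in W^{3,\infty}(\mathbb R^2)$ and a function $0\le m\in C_c^\infty(-1,1)$ with $\bar m:=\int m>0$ such that, with $u=-\Delta y$ and $p=-\phi(u)$:*

1. *$|\partial_2y|^2\le C(1-|\nabla y|^2)$, and $|\nabla y|=1$ exactly on $\Gamma$.*
2. *There are smooth positive functions $\kappa(x_1)$, $\gamma(x_1)$ such that for $|x_1|\le2$*
$$\nabla y=(1,\kappa x_2)+O(x_2^2),\quad\nabla^2y=\operatorname{diag}(0,\kappa)+O(|x_2|),\quad|\nabla y|=1-\gamma x_2^2+O(|x_2|^3).$$
3. *$p$ is Lipschitz and of class $W^{2,\infty}$ on each half plane $\pm x_2>0$, and $\partial_2p(x_1,0+)-\partial_2p(x_1,0-)=m'(x_1)$.*

*Proof.* Take $g\in C_c^\infty(\mathbb R)$ with $g(t)=t-3$ on $[-2,2]$ and $|g'|<1$ elsewhere. Take an even $k\in C_c^\infty(\mathbb R)$ with $k(0)=1$, $k''(0)<0$ and $0\le k<1$ elsewhere. After a dilation of $k$ we have $\|g\|_{L^\infty}^2k'^2\le\frac12(1-k^2)$. Put
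$$\kappa=k''(0)g,\qquad y^0=k(x_2)\Big(g(x_1)+\frac{m'(x_1)}{12\,\phi'(\kappa(x_1))}|x_2|^3\Big),$$
where the fraction is zero outside $\operatorname{supp}m$. If $m$ is a small multiple of a fixed bump function, then $1-|\nabla y^0|^2\ge c\min\{x_2^2,1\}$. Properties 1 and 2 and the jump relation follow by differentiation. If $r=2$ or $r\ge3$, then $\phi\in C^{1,1}_{\rm loc}$, and we take $y=y^0$.

For $2<r<3$ we must modify the control near its zeros. Let the open disc $B=B(0,\varrho)$ contain $\operatorname{supp}y^0$. Add to $y^0$ a small multiple of $\eta_0(\varrho^2-|x|^2)_+^8$, where $\eta_0$ is smooth, vanishes near $\Gamma$, and equals $1$ near $\partial B$. Call the result $y^1$, and let $u^1=-\Delta y^1$. Then $\phi(u^1)$ is $C^2$ near $\partial B$, and the zero set $Z$ of $u^1$ in $B$ is a compact subset of $B\setminus\Gamma$.

Fix $\eta\in C_c^\infty(B\setminus\Gamma)$ with $\eta=1$ near $Z$. Let $0\le\eta_1\le1$ be smooth, zero near $Z$, and equal to $1$ outside a very small neighbourhood of $Z$. The Newton potential $v$ of $(1-\eta_1^3)u^1$ is then as small in $C^1(\bar B)$ as we wish. Set $y=y^1-\eta v$. In the interior of $\{\eta=1\}$ we get $u=\eta_1^3u^1$, so $\phi(u)$ is $C^2$ there. In the rest of $B$ we have $u\ne0$. Both modifications are small in $C^1$ and vanish near $\Gamma$, so 1 and 2 persist. ∎

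Let $\Omega=(-R_0,R_0)^2$ contain $\operatorname{supp}y$. Set $y_0=y+\Delta p\in L^\infty(\Omega)$, with the Laplacian taken separately on each half plane. For $v\in H_0^1(\Omega)$ define
$$\ell(v)=-\int m'(x_1)v(x_1,0)\,dx_1,\qquad\Lambda(v)=\bar m-\ell(v).$$
If $|\nabla v|\le1$, then $\Lambda(v)=\int m\,(1-\partial_1v(x_1,0))\,dx_1\ge0$. Moreover $\Lambda(y)=0$. Property 3 gives
$$a(v,p)=\int_\Omega(y-y_0)v+\ell(v)\qquad\forall v\in H_0^1(\Omega).\tag{3.1}$$
Hence the derivative of the cost at $u$, towards an admissible control with state $\tilde y$, equals $\Lambda(\tilde y)\ge0$. So $(u,y)$ solves (1.1). The control is Lipschitz, has compact support and is negative on $\Gamma$. Thus (R) holds.

**The meshes.** From now on $h=R_0/n$, $n\in\mathbb N$, is the lattice spacing. Fix $\sigma\in[\frac23,\frac45]$ and put
$$w=h^\sigma,\qquad\tau=h/w,\qquad\epsilon=w^2/h,\qquad\Sigma=[-2,2]\times[-3w,3w].$$
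We will repeatedly use
$$\epsilon\le\tau,\qquad\epsilon\tau=w,\qquad\epsilon\tau^2=h,\qquad w^3\le h^2.\tag{3.2}$$

Cut the squares of the lattice $h\mathbb Z^2$ along the direction $(1,1)$, and give $\xi=(ih,jh)$ the colour $c=i+j\bmod3$. Each triangle has one vertex of each colour. The nodal values
$$(\chi_0,\chi_1,\chi_2)=(0,-1,1)$$
therefore define a function with zero mean on every triangle. We write $\chi_\xi$ for the value at $\xi$.

We obtain $\mathcal T_h$ by moving each vertex $\xi$ of colour $0$ to the right by $h\epsilon\,e(\xi_1,\xi_2/w)$, with a function $e$ chosen below. Vertices keep their lattice labels. Every triangle $T$ still has a horizontal edge, and $x_T$ now denotes its midpoint. For $x_T\in\Sigma$ put $n_T=\nabla y(x_T)/|\nabla y(x_T)|$.

For $w\le|jh|\le2w$, let $\mathcal A_j$ be the set of triangles with $x_T\in[-1,1]\times\{jh\}$ whose horizontal edge joins the colours $1$ and $2$, and which lie on the side of this edge facing away from $\Gamma$.

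**Lemma 3.2.** *There is a function $e$, bounded uniformly in $h$ and supported in $(-2,2)\times(-3,3)$, for which the following holds.*

*(a) $|\nabla I_hy|\le1+Ch^2$, and $I_hy=\mathcal G_h\hat u$ with $|\hat u-u|\le C(h+\epsilon1_\Sigma)$.*

*(b) There is $Y_h=\mathcal G_h\bar u$ with*
$$|Y_h-y|\le Ch^2,\qquad|\bar u-u|\le C(h+w1_\Sigma),\qquad|\bar u-Q_h\bar u|\le Ch,$$
$$|\nabla Y_h|\le1+w^2+Ch^2\ \text{ in }\Omega,\qquad n_T\cdot\nabla Y_h\ge1+w^2-Ch^2\ \text{ on }T\in\mathcal A_j.$$

*Proof.* We use a two-scale corrector, as in periodic homogenization. Let $t=x_2/w$. Fix a cutoff $\psi\in C_c^\infty((-2,2)\times\{0<|t|<3\})$ with $0\le\psi\le1$ and $\psi=1$ for $|x_1|\le1$, $1\le|t|\le2$. A *profile* is a smooth function of $(x_1,t)$, supported in $\operatorname{supp}\psi$, whose derivatives of every order are bounded uniformly in $h$.

We look for profiles $e=e^0+\tau e^1$ and $\zeta_c=\zeta_c^0+\tau\zeta_c^1$ with $\sum_c\zeta_c^0=\sum_c\zeta_c^1=0$. Let $Z_h\in X_{h0}$ have the value $h^2\epsilon\,\zeta_c(\xi_1,\xi_2/w)$ at the vertex $\xi$ of colour $c$, and put
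$$Y_h=I_hy+Z_h,\qquad\rho_\xi=h^{-2}a(Y_h-y,\lambda_\xi).$$

*Step 1: the residual.* Replacing $y$ by its quadratic Taylor polynomial at $\xi$ changes $\rho_\xi$ by $O(h)$. On an unperturbed star the stiffness matrix is the five-point stencil, and $a(I_hP-P,\lambda_\xi)=0$ for quadratic $P$. On a perturbed star, therefore,
$$h^{-2}a(I_hP-P,\lambda_\xi)=O(\epsilon|\nabla^2P|).\tag{3.3}$$
For $\xi\in\Sigma$, Lemma 3.1 allows us to replace $y$ by $P=\frac12\kappa(\xi_1)x_2^2$, with a further error $O(\epsilon w)=O(h)$. After this replacement, $\rho_\xi$ is a smooth function of $\kappa(\xi_1)$ and of the values of $\epsilon e$ and $\epsilon\zeta$ at the vertices of the star. This function depends only on the colour of $\xi$, and it vanishes when those values are zero.

We compute its linear part for constant $e$ and $\zeta_c$. The interpolant $I_hP$ depends only on $x_2$, so
$$a(I_hP-P,\lambda_\xi)=\kappa\Big(\int_\Omega\lambda_\xi-h\int\lambda_\xi(x_1,\xi_2)\,dx_1\Big).$$
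A translation of one colour class preserves the area of each star, so $\int_\Omega\lambda_\xi=h^2$. The line integral equals $h(1+\frac12\epsilon e\chi_c)$. The five-point stencil maps $\zeta_c$ to $4\zeta_c-2\zeta_{c+1}-2\zeta_{c-1}=6\zeta_c$. The linear part is thus $\epsilon L_c(e,\zeta)$, where
$$L_c(e,\zeta)=6\zeta_c-\tfrac12\kappa e\chi_c.$$
Neighbouring rows differ by $\tau$ in the variable $t$. Taylor expansion gives
$$\rho_\xi=\epsilon L_c(e^0,\zeta^0)+\epsilon\tau\big(L_c(e^1,\zeta^1)+R_c\big)+O(h),\tag{3.4}$$
because the remainder $\epsilon\tau^2+\epsilon^2\tau+\epsilon^3+\epsilon h$ is $O(h)$ by (3.2). Here $R_c$ is the sum of an expression linear in $\partial_te^0,\partial_t\zeta^0$ and of $\epsilon/\tau$ times an expression quadratic in $e^0,\zeta^0$. In particular $R_c$ is a profile and does not depend on $e^1,\zeta^1$.

With $\Theta=\psi(1+\gamma t^2)$ and $\bar R=\frac13\sum_cR_c$, choose successively
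$$e^0=\frac{6\Theta}\kappa,\qquad\zeta_c^0=\frac{\Theta\chi_c}2,\qquad e^1=\frac{R_2-R_1}\kappa-3\psi\kappa|t|,\qquad\zeta_c^1=\frac{\kappa e^1\chi_c}{12}-\frac{R_c-\bar R}6.$$
Then (3.4) becomes $\rho_\xi=w\bar R+O(h)$, and
$$\zeta_2-\zeta_1=\psi G,\qquad G:=1+\gamma t^2-\tfrac12\tau\kappa^2|t|>0\quad\text{on }\Sigma.\tag{3.5}$$

*Step 2: the controls.* By means of local dual basis functions, any numbers $f_\xi$ can be represented as $h^{-2}\int_\Omega f\lambda_\xi$, with $|f|\le C\max_{\xi\in T}|f_\xi|$ on each $T$. Together with (3.3) this gives $\hat u$.

The function $w\bar R(x_1,x_2/w)$ has a bounded gradient, so it represents $\rho_\xi$ up to $O(h)$. Thus $Y_h=\mathcal G_h\bar u$ with $\bar u=u+w\bar R(x_1,x_2/w)+O(h)$. The first three estimates in (b) follow.

*Step 3: the gradients.* On $T$ we have $\nabla I_hy=\nabla y(x_T)+(O(h^2),O(h))$. Hence, by property 1,
$$|\nabla I_hy|^2\le|\nabla y(x_T)|^2+Ch|\partial_2y(x_T)|+Ch^2\le1+Ch^2.$$
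This proves (a), and it bounds $\nabla Y_h$ if $x_T\notin\Sigma$.

For $x_T=(x_1,wt)\in\Sigma$, property 2 gives
$$\partial_2Y_h=\partial_2y(x_T)\pm\tfrac12\kappa h+O(w^2),\qquad n_T=(1,\kappa wt)+O(w^2),$$
with the plus sign if $T$ lies above its horizontal edge. Since $w^3\le h^2$,
$$n_T\cdot\nabla Y_h=1+w^2\big(-\gamma t^2\pm\tfrac12\tau\kappa^2t\big)+\partial_1Z_h+O(h^2).$$
If the horizontal edge joins the colours $1$ and $2$, then $\partial_1Z_h=w^2\psi G+O(h^2)$ by (3.5). So
$$n_T\cdot\nabla Y_h\le1+w^2-w^2(1-\psi)G+O(h^2),$$
with equality and $\psi=1$ for $T\in\mathcal A_j$. On the other edges $\zeta^0_{c+1}-\zeta_c^0=-\Theta/2\le0$, so $n_T\cdot\nabla Y_h\le1+C\tau w^2+Ch^2$.

Finally, the component of $\nabla Y_h$ orthogonal to $n_T$ is $O(h)$. Hence $|\nabla Y_h|\le n_T\cdot\nabla Y_h+Ch^2$, and (b) follows. ∎

**The effect of the discrete constraint.** Let $(u_h,y_h)$ be either discrete solution and let $E$ be its error. Put $z=y_h-Y_h$ and
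$$d_\xi=h\operatorname*{osc}_{B(\xi,5h)}\nabla z,\qquad d=\sum_{\xi\in\Sigma\cap h\mathbb Z^2}d_\xi.$$

**Lemma 3.3.** *We have $d\le Cw^{1/2}E$, and $d\le C_sw^{1-1/s}\|u_h-\bar u\|_{L^s}$ for $2\le s<\infty$. Moreover,*
$$\Lambda(y_h^{\rm v})\ge\bar mw^2-C\tau d-ChE_{\rm v},\qquad\Lambda(y_h^{\rm c})\ge\bar mw^2-C\tau^2w^{1/2}E_{\rm c}.\tag{3.6}$$

*Proof. Step 1: regularity of $z$.* Let $N\Subset\Omega$ be a neighbourhood of $\Gamma$ on which $u\le-c<0$. By (1.2) and Lemma 3.2, $\|u_h-\bar u\|_{L^2(N)}+\|z\|\le CE$. For $\eta\in C_c^\infty(N)$ we have, in terms of stiffness entries and nodal values,
$$\|\nabla I_h(\eta z)\|^2=a(z,I_h(\eta^2z))-\tfrac12\sum_{\xi,\xi'}a_{\xi\xi'}(\eta_\xi-\eta_{\xi'})^2z_\xi z_{\xi'},$$
$$a(I_h(\eta z),\lambda_\xi)=\eta_\xi a(z,\lambda_\xi)+z_\xi a(I_h\eta,\lambda_\xi)+\sum_{\xi'}a_{\xi\xi'}(\eta_{\xi'}-\eta_\xi)(z_{\xi'}-z_\xi).$$
The first identity bounds the $L^2$-norm of $\nabla z$ on compact subsets of $N$ by $CE$. As $a(I_h\eta,\lambda_\xi)=O(h^2)$, the second then shows that $I_h(\eta z)=\mathcal G_hf$ with $\|f\|\le CE$.

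Take $\eta=1$ near $\Gamma$ and put $z^*=\mathcal Gf$. An inverse estimate and Poincaré's inequality give
$$d_\xi\le C\int_{B(\xi,7h)}\big(h^{-1}|\nabla(z-z^*)|+|\nabla^2z^*|\big).$$
Summation and (2.1) prove the first bound for $d$. The second follows in the same way with $z^*=\mathcal G(u_h-\bar u)$. From (2.1) and the trace theorem for $\nabla\mathcal Gf$ we also obtain
$$\sum_Th\,\big|\nabla z|_T\big|\le CE\quad\text{for each horizontal row of triangles in }\Sigma.\tag{3.7}$$
The total variation of $\nabla z$ in $\Sigma$ is at most $Cd$. So for every fixed bounded function $b$ supported in $[-1,1]$,
$$\operatorname*{osc}_{|x_2|<3w}\int b(x_1)\,\partial_2z(x_1,x_2)\,dx_1\le Cd.\tag{3.8}$$

*Step 2: an approximate multiplier.* Choose weights $\theta_j=\theta_{-j}\ge0$, supported in $w\le|jh|\le2w$, with $\sum\theta_j=1$, $\theta_j\le C\tau$ and $|\theta_{j+1}-\theta_j|\le C\tau^2$. Since $n_T\cdot\nabla y_h\le1$, Lemma 3.2(b) gives
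$$\ell_h:=\sum_j\theta_j\sum_{T\in\mathcal A_j}3h\,m(x_{T,1})\,n_T\cdot\nabla z|_T\le-\bar mw^2+Ch^2.\tag{3.9}$$
We compare $\ell_h$ with $\ell(z)$, using $n_T=(1,\kappa jh)+O(w^2)$ and $wd\le ChE$. By (3.7), the remainder $O(w^2)$ contributes $O(hE)$.

The second component of $n_T$ contributes $\sum_j\theta_j\,jh\,H_j$, where $H_j=\sum_{T\in\mathcal A_j}3h\,m\kappa\,\partial_2z|_T$. Up to $O(d+hE)$, the number $H_j$ equals $\int m\kappa\,\partial_2z\,dx_1$ along a horizontal line through these triangles. By (3.8), $|H_j-H_{-j}|\le C(d+hE)$. Since the weights are even, this contribution is $O(hE)$.

For the first component, let $\delta_1^2z$ and $\delta_2^2z$ be the undivided second differences of the values of $z$ on the *unperturbed* lattice. They are $O(d_\xi)$. Let $\xi^0,\dots,\xi^3$ be consecutive lattice points of a row such that $[\xi^1,\xi^2]$ is the horizontal edge of $T\in\mathcal A_j$. Then
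$$3h\,\partial_1z|_T=z(\xi^3)-z(\xi^0)+\delta_1^2z(\xi^1)-\delta_1^2z(\xi^2).$$
By (3.7), the terms $m(x_{T,1})(z(\xi^3)-z(\xi^0))$ add up to $\Phi(jh)+O(hE)$, where $\Phi(x_2)=-\int m'z\,dx_1$. By (3.8) and evenness, $\sum_j\theta_j\Phi(jh)=\Phi(0)+O(wd)=\ell(z)+O(hE)$.

With $v_\xi=\theta_jm(ih)\chi_\xi$ for $\xi=(ih,jh)$, we have shown
$$\ell_h=\ell(z)-S+O(hE),\qquad S:=\sum_\xi v_\xi\,\delta_1^2z(\xi).$$
Since $\Lambda(Y_h)=O(h^2)$, inequality (3.9) yields
$$\Lambda(y_h)\ge\bar mw^2-|S|-ChE.\tag{3.10}$$
The bound $|S|\le C\tau d$ proves the first part of (3.6).

*Step 3: cancellation for piecewise constant controls.* We have $\delta_k^2v_\xi=-3v_\xi+O(\tau^2)$ for $k=1,2$. Summation by parts gives $\sum\delta_2^2v\,\delta_1^2z=\sum\delta_1^2v\,\delta_2^2z$. Therefore $S=\sum_\xi v_\xi\,\delta_2^2z(\xi)+O(\tau^2d)$. Furthermore,
$$a(z,\lambda_\xi)=-(\delta_1^2+\delta_2^2)z(\xi)+O(\epsilon d_\xi).$$
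Indeed, both expressions vanish on affine functions, so we may assume $|z|+h|\nabla z|\le Cd_\xi$ near $\xi$. Moving the vertices then changes the stiffness entries by $O(\epsilon)$ and the sampled values by $O(\epsilon d_\xi)$.

With $v=\sum v_\xi\lambda_\xi$ and $\epsilon\le\tau$ we obtain $2S=-a(z,v)+O(\tau^2d)$. Each triangle carries all three colours, so $|Q_hv|\le C\tau^21_\Sigma$, whereas $|v|\le C\tau1_\Sigma$. If $u_h\in U_h$, then
$$|a(z,v)|=\Big|\int_\Omega(u_h-\bar u)Q_hv+\int_\Omega(Q_h\bar u-\bar u)v\Big|\le C\tau^2w^{1/2}E+Ch^2.$$
We insert this in (3.10) and use $h\le\tau^2w^{1/2}$. ∎

**Theorem 3.4.** *Let $r\ge2$, $\alpha>0$ and $\nu\ge0$. There are a square $\Omega$ and $y_0\in L^\infty(\Omega)$ such that the optimal control of (1.1) is Lipschitz, (R) holds, and the following is true. For each $\sigma\in[\frac23,\frac45]$ there are triangulations, obtained from the uniform ones by moving vertices by $O(h^{2\sigma})$, on which*
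$$E_{\rm v}\asymp h^{5\sigma/2-1},\qquad E_{\rm c}\asymp h^{2-3\sigma/2}.$$
*For $\sigma=\frac23$ we have in addition*
$$\|u-u_h^{\rm c}\|_{L^r}\le Ch^{2/r},\qquad\|u-u_h^{\rm v}\|_{L^s}\ge c_sh^{\frac13+\frac2{3s}}\quad(2\le s<\infty).\tag{3.11}$$

*Proof.* The kink of $p$ lies on a mesh line, so its Ritz projection satisfies $\|p-\bar p\|\le Ch^2$. Let $(\tilde u,\tilde y)$ be feasible with $\|\tilde y-y\|\le Ch$ and $|\tilde u-u|\le\frac12$. Testing (3.1) with $\tilde y-y_h$ gives
$$\int_\Omega(y-y_0)(\tilde y-y_h)+\int_\Omega\phi(u)(\tilde u-u_h)=\Lambda(\tilde y)-\Lambda(y_h)+O(h^2).$$
Subtract this from (2.4), and split $\phi(u)-\phi(u_h)$ as in (2.7) with $M=1$. For either method we find
$$\tfrac12E^2+\Lambda(y_h)\le\Lambda(\tilde y)+\int_\Omega|q_1||\tilde u-u|+\mathcal R(\tilde u)+ChE,\tag{3.12}$$
where $\|q_1\|\le CE$ and $|q_1|\le C|u-u_h|$.

The asserted rates are $\beta_{\rm v}:=\epsilon w^{1/2}$ and $\beta_{\rm c}:=\tau^2w^{1/2}$. They satisfy
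$$h\le\beta_{\rm v}\le\tau w^{1/2}=(h\beta_{\rm c})^{1/3},\qquad h\le\beta_{\rm c}\le h^{4/5}\le w,\qquad\beta_{\rm v}\tau w^{1/2}=w^2,\qquad\beta_{\rm v}\beta_{\rm c}\le w^2.$$
By Lemma 3.2, for large $C_0$ the pairs
$$(\tilde u_1,\tilde y_1)=(1-C_0h^2)(\hat u,I_hy),\qquad(\tilde u_2,\tilde y_2)=(1-w^2-C_0h^2)(\bar u,Y_h)$$
may be used in (3.12), and
$$\Lambda(\tilde y_1)=O(h^2),\quad\|\tilde u_1-u\|\le C\beta_{\rm v},\qquad\Lambda(\tilde y_2)=\bar mw^2+O(h^2),\quad\|\tilde u_2-u\|\le Ch.$$

*Variational discretization.* We use the first pair, with $\mathcal R=0$. Since $\Lambda(y_h^{\rm v})\ge0$, we obtain $E_{\rm v}\le C\beta_{\rm v}$. Inserting (3.6) instead gives $\bar mw^2\le C\tau w^{1/2}E_{\rm v}$, that is, $E_{\rm v}\ge c\beta_{\rm v}$.

*Piecewise constant controls.* For the second pair, Lemmas 2.3 and 3.2 give $\mathcal R(\tilde u_2)\le Ch\|A\|_{L^1}\le ChE_{\rm c}$. The terms $\bar mw^2$ in (3.6) and (3.12) cancel, which leaves $E_{\rm c}^2\le C\beta_{\rm c}E_{\rm c}$.

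In particular $E_{\rm c}\le Ch^{4/5}$, so Lemma 2.3 gives $\|A\|\le C(hE_{\rm c})^{1/3}$. For the first pair, therefore, $\mathcal R(\tilde u_1)\le C\beta_{\rm v}(hE_{\rm c})^{1/3}$. Now (3.6) and (3.12) yield
$$\bar mw^2\le C(\beta_{\rm c}+\beta_{\rm v})E_{\rm c}+C\beta_{\rm v}(hE_{\rm c})^{1/3}\le Cw^2\Big(\frac{E_{\rm c}}{\beta_{\rm c}}+\Big(\frac{E_{\rm c}}{\beta_{\rm c}}\Big)^{1/3}\Big).$$
Hence $E_{\rm c}\ge c\beta_{\rm c}$.

*Lebesgue norms.* Let $\sigma=\frac23$, so that $\epsilon=\tau=h^{1/3}$. The first bound in (3.11) follows from $E_{\rm c}\le Ch$. For the second we use the first pair, the estimate $|\tilde u_1-u|\le C(h+\tau1_\Sigma)$, and the $L^s$-bound for $d$. This gives
$$\bar mw^2\le C_s\tau w^{1-1/s}\big(\|u-u_h^{\rm v}\|_{L^s}+h+w^{1+1/s}\big)+ChE_{\rm v}.$$
All terms on the right, except the one containing $\|u-u_h^{\rm v}\|_{L^s}$, are $o(w^2)$. Thus
$$\|u-u_h^{\rm v}\|_{L^s}\ge c_sw^{1+1/s}/\tau=c_sh^{\frac13+\frac2{3s}}.\qquad∎$$

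**Remark 3.5.** The choices $\sigma=\frac23$ and $\sigma=\frac45$ show that both exponents in Theorem 2.4 are optimal for all $r$, $\alpha$ and $\nu$.

For $\sigma=\frac23$ the gap also appears in the usual norms. If $r=2$ or $\nu>0$, the $L^2$-error of the control is $O(h)$ for piecewise constants and of exact order $h^{2/3}$ for variational discretization. If $2\le r<4$, then (3.11) separates the two methods by a power of $h$ in $L^r$. For $r\ge4$ we do not claim a gap in the $L^r$-norm.
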